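# Exact Blind Compressed Sensing in Polynomial Time for Well-Conditioned Signals with a Sparse Gram Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind Compressed Sensing (BCS) is the recovery of $N$ signals in $\mathbb R^n$ from a few linear measurements of each, when the sparsifying dictionary is unknown. *Can the signals be recovered exactly and efficiently without a probabilistic model for them?* We show that they can under two deterministic conditions. First, the signals lie in the unit ball and their normalized covariance has eigenvalues in $[1/\kappa,\kappa]$. Second, each signal is non-orthogonal to at most $sN/n$ of the signals. If $N\gtrsim n^5\log N$, then with high probability $O(\kappa^7 s\log^2N)$ independent Gaussian measurements per signal allow an algorithm started from zero to converge to all the signals. Accuracy $\epsilon_*$ is reached in time polynomial in $N$ and $\log(1/\epsilon_*)$, with no further measurements. At least $s$ measurements per signal are necessary. Signals that are $k$-sparse in an unknown orthonormal basis with evenly used atoms have $s=O(k^2)$. The algorithm never estimates a dictionary, and the dictionary need not be identifiable.**

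***Index Terms*—Blind compressed sensing; exact recovery; Gram matrix; dictionary learning.**

## I. Introduction

Compressed Sensing (CS) [1], [2] recovers a sparse vector exactly, in polynomial time, from a few random measurements. The randomness lies entirely in the measurements, and the vector may be chosen arbitrarily beforehand. The theory extends to signals with a sparse expansion in a known frame [3].

Blind Compressed Sensing (BCS) [4] removes the knowledge of the dictionary. One observes

$$y_j=\Phi_jx_j\in\mathbb R^m,\qquad j=1,\dots,N, \tag{1}$$

where the $x_j\in\mathbb R^n$, typically the blocks of an image, are sparse in a common unknown dictionary.

Aghagolzadeh and Radha [5] asked how fast the true error can decay when an algorithm sees only the error in the measurements. They imposed no distribution on the blocks. Their proposed answer, for a dictionary fine-tuning algorithm called JEDI, is a geometric decay governed by the condition number of the coefficient covariance. However, their concentration bound concerns a dictionary and coefficients fixed in advance, whereas the iterates depend on the $\Phi_j$. It therefore does not control the true error along the iterations.

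We prove a global statement of this kind for a different algorithm, and carry it through to exact recovery.

### A. Prior art

The existing guarantees fall into three groups.

*1) Uniqueness:* In [4] the unknown basis obeys structural constraints. In [6], $m>2k$ measurements determine blocks that are $k$-sparse over $p$ atoms. The coefficients there are random, $N$ is at least $\binom pk$, and decoding is exhaustive.

*2) Efficient algorithms for random coefficients:* Dictionaries can be learned efficiently from complete samples under random sparse models [7]–[10]. Some of the supports may be adversarial, provided that a random portion remains [11]. The extensions to compressive samples [6, Sec. V] and to missing entries [12] also assume random coefficients.

*3) Efficient algorithms without a generative model:* Hazan and Ma [13] decode a batch of signals from randomly kept entries, whose number grows as the inverse square of the error. Bhaskara and Tai [14] compute approximate sparse representations of complete data, with sparsity polynomial in the inverse error. These results allow more general data than ours, but neither gives exact recovery at a fixed sampling rate.

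We are not aware of an earlier polynomial-time exact BCS guarantee for an unrestricted orthonormal basis and deterministic sparse coefficients.

### B. Contributions

Sparsity in an orthonormal basis has a consequence that does not mention the basis: blocks with disjoint supports are orthogonal. If the atoms are used evenly, the Gram matrix of the blocks is sparse. We work with this property alone. Suppose that the blocks are bounded and conditioned as in (2) below, that $N\gtrsim n^5\log N$, and that the $\Phi_j$ are independent and Gaussian.

*1) Geometric decay of the true error:* Starting from zero, our algorithm halves a bound on the error of every block in each iteration, at a cost of $O(\kappa^7s\log N)$ measurements per block. This continues down to a floor proportional to the distance of the Gram matrix from having $sN/n$ nonzeros per column (Theorem 1).

*2) Exact recovery:* When that distance is zero, $O(\kappa^7s\log^2N)$ measurements per block give every accuracy simultaneously (Theorem 2). For bounded $\kappa$ this is optimal up to logarithms.

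*3) Unknown dictionaries:* We deduce exact BCS for evenly used orthonormal bases, and for evenly used overcomplete dictionaries whose atoms have few overlaps. For general invertible dictionaries, the error is controlled by the correlation of the coefficients.

Several ingredients are borrowed. Representing blocks by other blocks is the idea of non-local means [15] and subspace clustering [16]. Inner products are used to detect shared atoms in [9], and correlation-weighted covariances to locate atoms in [10], [17]. Splitting and validating measurements follows [5], [18], [19], and our last stage is a prox-linear method [20], [21]. The new steps are the contraction in Proposition 5, which weights the covariance by the current *error*, and the growth inequality in Lemma 7.

### C. Paper organization

Section II gives the model and the algorithm. Section III states and proves the main theorems. Section IV treats dictionaries, optimality and limitations, and Section V concludes.

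### D. Notation

We write $X=[x_1,\dots,x_N]$ and $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are $\|\cdot\|$. For a matrix $E$ with columns $e_j$, $\|E\|_1$ is the sum of the absolute entries and $\|E\|_{2,1}=\sum_j\|e_j\|$. For a random scalar, vector or matrix, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. Soft thresholding is $\mathrm{soft}_\tau(v)=\mathrm{sign}(v)\max\{|v|-\tau,0\}$. The symbols $C,C_i,c_i$ denote positive absolute constants.

## II. Problem Statement

### A. Signal model

The matrix $X$ is deterministic. Define

$$\Sigma=\frac nN XX^\top,\qquad G=X^\top X,\qquad S=\frac nNX.$$

We assume throughout that

$$\max_j\|x_j\|\le1,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{2}$$

For unit-norm blocks, $\mathrm{Tr}\,\Sigma=n$, so $\kappa$ may be taken to be the condition number of $\Sigma$. With an orthonormal dictionary, this is the condition number of the oracle Hessian in [5, Eq. (33)] at the true coefficients.

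For $c\in\mathbb R^N$ let $\|c\|_w=\sqrt{n/N}\,\|c\|$. Since $\sqrt{n/N}\,X=\Sigma^{1/2}O$ for a matrix $O$ with orthonormal rows,

$$\|X^\top v\|_w\le\sqrt\kappa\|v\|,\qquad \|\Sigma^{-1}Sc\|\le\sqrt\kappa\|c\|_w. \tag{3}$$

For $s\ge1$, define the *Gram tail*

$$\sigma_s(X)=\max_j\ \min_{J\subseteq[N],\ |J|\le sN/n}\Big(\frac nN\sum_{i\notin J}\langle x_i,x_j\rangle^2\Big)^{1/2}. \tag{4}$$

Thus $\sigma_s(X)=0$ exactly when every column of $G$ has at most $sN/n$ nonzeros.

### B. GRIP

Our algorithm is called GRIP, for Gram-based Recovery of Image Patches. It rests on the identity $x_j=\Sigma^{-1}SX^\top x_j$, which rebuilds a block from its column of $G$.

An iteration first thresholds an estimate of that column. This removes the part of the error whose correlations are spread thinly over many blocks. The remaining error lies near a subspace of dimension $O(\kappa^5s)$, which the iteration locates and then measures.

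The rows of each $\Phi_j$ are divided into *batches* of $b$ rows.

---

**Algorithm 1: GRIP**

**Require:** the pairs $(\Phi_j,y_j)$ and the parameters $\kappa,s,T$.

Set $\hat x_j^{(0)}=0$. For $t=0,\dots,T-1$, write $\hat x_j=\hat x_j^{(t)}$ and set

$$\epsilon=2^{-t},\qquad \tau=\frac{\epsilon}{30\sqrt{\kappa s}},\qquad \lambda=\frac{\epsilon^2}{10^7\kappa^4s}.$$

Take six unused batches $(\Phi_j^\ell,y_j^\ell)$, $\ell=1,\dots,6$, from every block, and perform Steps 1–4 for all $j$.

1. *Views.* For $\ell\le5$, let $z_j^\ell=\hat x_j+(\Phi_j^\ell)^\top(y_j^\ell-\Phi_j^\ell\hat x_j)$. Let $\hat\Sigma=\frac nN\sum_iz_i^1(z_i^2)^\top$.

2. *Thresholding.* Let $w_{ij}=\mathrm{soft}_\tau(\langle z_i^2,\hat x_j\rangle)$ and $u_j=\hat\Sigma^{-1}\frac nN\sum_iw_{ij}z_i^1$.

3. *Subspace.* Let $r_j=z_j^5-\hat x_j$, and let $\hat M_j$ be the symmetric part of
$$\frac nN\sum_i\langle z_i^3,r_j\rangle\langle z_i^4,r_j\rangle\,z_i^1(z_i^2)^\top.$$
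Let $V_j$ be the span of its eigenvectors with eigenvalue above $\lambda$. Let $P_j$ be the orthogonal projector onto $\hat\Sigma^{-1}V_j$.

4. *Correction.* Let $\hat x_j^{(t+1)}=u_j+P_j(\Phi_j^6)^\top(y_j^6-\Phi_j^6u_j)$.

**Validation.** Take one unused batch per block. Let $\tilde x_j$ be the vector among $\hat x_j^{(0)},\dots,\hat x_j^{(T)}$ with the smallest residual on that batch.

**Polishing (for exact recovery).** Take a last batch $(\Psi_j,\bar y_j)$ per block. Starting from $W^{(0)}=[\tilde x_1,\dots,\tilde x_N]$, iterate

$$W^{(t+1)}\in\arg\min_{Z}\big\|W^\top Z+Z^\top W-W^\top W\big\|_1\quad\text{s.t. }\Psi_jZ_j=\bar y_j\ \ \forall j, \tag{5}$$

where $W=W^{(t)}$ and $Z_j$ is column $j$ of $Z$.

---

If $\hat\Sigma$ is singular, its pseudo-inverse is used. We count arithmetic operations, with the usual $O(n^3)$ cost for an eigendecomposition. In the regime below, an iteration of Steps 1–4 costs $O(N^2n^2)$. Problem (5) is a linear program of polynomial size.

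### C. Remarks on the measurement matrices

All entries of the $\Phi_j$ are independent $\mathcal N(0,1/b)$ variables, so every batch satisfies $\mathbb E\,\Phi^\top\Phi=I$. The measurements are non-adaptive, and $m=(6T+2)b$. All polishing steps use the same batch. We may assume $b\le n$, since otherwise linear inversion already recovers each block.

## III. Mathematical Analysis of GRIP

### A. Preliminaries

Fix $\delta\in(0,1/2)$ and put $L=\log(N/\delta)$. For a sufficiently large absolute constant $C$, assume

$$C\kappa^7sL\le b\le n,\qquad N\ge n^5L. \tag{6}$$

**Theorem 1.** *Assume (2) and (6), and let $1\le T\le N$. With probability at least $1-\delta$,*

$$\max_j\|x_j-\hat x_j^{(t)}\|\le2^{-t}$$

*for every $t\le T$ such that $2^{-t}\ge10\sqrt\kappa\,\sigma_s(X)$, and*

$$\max_j\|x_j-\tilde x_j\|\le\max\{2^{1-T},\ 40\sqrt\kappa\,\sigma_s(X)\}.$$

**Theorem 2.** *Assume (2), (6) and $\sigma_s(X)=0$. Let $T=\lceil\log_2(16N)\rceil$. With probability at least $1-\delta$,*

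$$\|W^{(t)}-X\|_{2,1}\le\tfrac14\,2^{-2^t}\qquad\text{for all }t\ge0.$$

*On this event, every accuracy $\epsilon_*$ can be reached in time polynomial in $N$ and $\log(1/\epsilon_*)$. For the smallest admissible $b$, the number of measurements per block is $m=O(\kappa^7sL\log N)$.*

If the entries of $X$ lie on a known grid, as pixel values do, rounding returns $X$ after finitely many steps.

The proofs have three parts:

- The averages formed by the algorithm are close to their complete-data values.
- One iteration halves the error bound.
- The linearized $\ell_1$ norm of the Gram matrix grows in every direction allowed by the measurements.

Put $q=8L$. We begin with a single batch.

**Lemma 3.** *Let $\Phi$ be a batch, let $e$ be fixed, and let $\xi=(\Phi^\top\Phi-I)e$. There is a constant $C_1\ge1$ such that, with $\eta=3C_1\sqrt{q/b}$, every fixed vector $v$ and orthogonal projector $P$ satisfy*

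$$\|\langle v,\xi\rangle\|_{L^q}\le\frac\eta3\|v\|\|e\|,\qquad \|P\xi\|_{L^q}\le\frac\eta3\sqrt{\mathrm{rank}\,P}\,\|e\|. \tag{7}$$

*Proof:* The variable $\langle v,\xi\rangle$ is an average of $b$ independent centered variables with sub-exponential norm $O(\|v\|\|e\|)$. Bernstein's inequality bounds its $L^q$ norm by $O(\sqrt{q/b}+q/b)\|v\|\|e\|$, and $q\le b$. For the second bound, expand $\|P\xi\|^2$ in an orthonormal basis of the range of $P$ and use the triangle inequality in $L^{q/2}$. ■

By Markov's inequality, a variable exceeds three times its $L^q$ norm with probability at most $\exp(-q)$. By (6),

$$n^{-1/2}\le\eta\le c_0(\kappa^7s)^{-1/2}, \tag{8}$$

where $c_0\le10^{-6}$ can be made as small as needed by increasing $C$.

### B. Deviation of the sample averages

Consider one iteration and condition on all earlier ones. Put $e_j=x_j-\hat x_j$ and suppose that $\max_j\|e_j\|\le\epsilon\le1$. Then

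$$z_j^\ell=x_j+\xi_j^\ell,\qquad \xi_j^\ell=\big((\Phi_j^\ell)^\top\Phi_j^\ell-I\big)e_j,\qquad r_j=e_j+\xi_j^5.$$

The vectors $\xi_j^\ell$ are independent and centered. Let

$$M_j=\frac nN\sum_i\langle x_i,r_j\rangle^2x_ix_i^\top.$$

**Lemma 4.** *With probability at least $1-6N^2\exp(-q)$, the following hold for all $i,j$:*

$$|\langle\xi_i^2,\hat x_j\rangle|\le2\eta\epsilon,\qquad |\langle x_i,\xi_j^5\rangle|\le\eta\epsilon,\qquad \|\xi_j^5\|\le\eta\sqrt n\,\epsilon, \tag{9}$$

$$\|\hat\Sigma-\Sigma\|\le\eta\epsilon,\qquad \Big\|\frac nN\sum_iw_{ij}\xi_i^1\Big\|\le\eta\epsilon, \tag{10}$$

$$\|\hat M_j-M_j\|\le\eta^2\epsilon^2. \tag{11}$$

The proof is in Appendix A. Every deviation scales with the current error, which is why the averaging creates no error floor.

### C. Decay of the error under one iteration

**Proposition 5.** *Suppose that $\max_j\|x_j-\hat x_j^{(t)}\|\le\epsilon=2^{-t}$ and $\epsilon\ge20\sqrt\kappa\,\sigma_s(X)$. With conditional probability at least $1-7N^2\exp(-q)$,*

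$$\max_j\|x_j-\hat x_j^{(t+1)}\|\le\epsilon/2.$$

*Proof:* Work on the event of Lemma 4. Since $\|\Sigma^{-1}(\hat\Sigma-\Sigma)\|\le\kappa\eta\le1/2$, the matrix $\hat\Sigma$ is invertible and $\|\hat\Sigma^{-1}\Sigma\|\le2$. With (3), this gives

$$\|\hat\Sigma^{-1}\|\le2\kappa,\qquad \|\hat\Sigma^{-1}Sc\|\le2\sqrt\kappa\|c\|_w. \tag{12}$$

Fix $j$, and let $J$ attain the minimum in (4) for this block. Define

$$g_i=\langle x_i,x_j\rangle,\quad a_i=\langle x_i,e_j\rangle,\quad \zeta_i=\langle\xi_i^2,\hat x_j\rangle,\quad h_i=w_{ij}-g_i.$$

Then $\|a\|_w\le\sqrt\kappa\,\epsilon$, $|\zeta_i|\le\tau/2$ and $w_{ij}=\mathrm{soft}_\tau(g_i-a_i+\zeta_i)$. As $Sg=\Sigma x_j$, (10) gives

$$u_j-x_j=\hat\Sigma^{-1}(Sh+f),\qquad \|f\|\le2\eta\epsilon. \tag{13}$$

*1) Thresholding localizes the error.* Define

$$h_i'=\begin{cases}-a_i,&i\in J,\\ \mathrm{soft}_\tau(\zeta_i-a_i),&i\notin J.\end{cases}$$

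For $i\in J$ we have $|h_i-h_i'|\le3\tau/2$. For $i\notin J$, the difference $w_{ij}-h_i'$ lies between $0$ and $g_i$, because soft thresholding is nondecreasing and 1-Lipschitz. Hence $|h_i-h_i'|\le|g_i|$ there. It follows that

$$\|h-h'\|_w\le\tfrac32\tau\sqrt s+\sigma_s(X)\le\frac{\epsilon}{10\sqrt\kappa}.$$

By (12) and (13),

$$\|u_j-x_j-\hat\Sigma^{-1}Sh'\|\le\frac\epsilon5+4\kappa\eta\epsilon\le\frac{3\epsilon}{10}. \tag{14}$$

Moreover, $|h_i'|\le|a_i|$ for all $i$, and $h_i'=0$ unless $i\in J$ or $|a_i|>\tau/2$. We may therefore write $h_i'=\omega_ia_i$, where $|\omega_i|\le1$ and $\omega$ is supported on those indices. Counting them gives

$$\|\omega\|_w^2\le s+\frac{4\|a\|_w^2}{\tau^2}\le s+3600\kappa^2s\le(61\kappa)^2s. \tag{15}$$

From (12) and (14) we also obtain

$$\|u_j-x_j\|\le2\kappa\epsilon+\frac{3\epsilon}{10}\le3\kappa\epsilon. \tag{16}$$

*2) The localized error lies near a small subspace.* Let

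$$\bar M=\frac nN\sum_ia_i^2x_ix_i^\top.$$

This matrix is positive semidefinite, and its trace is at most $\|a\|_w^2\le\kappa\epsilon^2$. By (9), $|\langle x_i,r_j\rangle-a_i|\le\eta\epsilon$. Thus each of $a_i^2$ and $\langle x_i,r_j\rangle^2$ is at most twice the other plus $2\eta^2\epsilon^2$. Using $\Sigma\preceq\kappa I$, (11) and $4\kappa\eta^2\epsilon^2\le\lambda/2$, we get

$$\hat M_j\preceq2\bar M+\frac\lambda2I,\qquad \bar M\preceq2\hat M_j+\frac\lambda2I. \tag{17}$$

By the first inequality, $\bar M$ has at least $\dim V_j$ eigenvalues above $\lambda/4$. Hence

$$\dim V_j\le4\kappa\epsilon^2/\lambda=4\cdot10^7\kappa^5s. \tag{18}$$

By the second inequality, $v^\top\bar Mv\le4\lambda$ for every unit vector $v\perp V_j$. For such $v$, Cauchy–Schwarz and (15) give

$$|\langle v,Sh'\rangle|=\Big|\frac nN\sum_i\omega_ia_i\langle x_i,v\rangle\Big|\le\|\omega\|_w\sqrt{v^\top\bar Mv}\le122\kappa\sqrt{s\lambda}.$$

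The right side therefore bounds the distance from $Sh'$ to $V_j$. By (12), the distance from $\hat\Sigma^{-1}Sh'$ to $\hat\Sigma^{-1}V_j$ is at most $244\kappa^2\sqrt{s\lambda}\le\epsilon/10$. Together with (14),

$$\|(I-P_j)(x_j-u_j)\|\le\frac{2\epsilon}5. \tag{19}$$

*3) The last batch corrects the error in that subspace.* We have

$$x_j-\hat x_j^{(t+1)}=(I-P_j)(x_j-u_j)-P_j\big((\Phi_j^6)^\top\Phi_j^6-I\big)(x_j-u_j).$$

The sixth batch is independent of $u_j$, $P_j$ and the event of Lemma 4. By (7), (8), (16) and (18), the last term has norm at most

$$3\kappa\epsilon\,\eta\sqrt{4\cdot10^7\kappa^5s}\le\frac\epsilon{10},$$

except with probability $\exp(-q)$. Adding (19) and taking a union bound over $j$ completes the proof. ■

### D. Growth of the linearized Gram norm

Steps 1–4 consume new measurements in every iteration. Polishing reuses one batch, so it needs an inequality that is uniform over all candidate errors. We use the following form of a result of Raskutti, Wainwright and Yu.

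**Lemma 6** ([22, Theorem 1]). *Let $F\in\mathbb R^{n\times(N+1)}$ have columns of norm at most one, and let $\Psi$ be a batch. Put $\nu=9\sqrt{\log(N+1)/b}$. With probability at least $1-c_1\exp(-c_2b)$,*

$$\|\Psi Fc\|\ge\tfrac14\|Fc\|-\nu\|c\|_1\qquad\text{for all }c\in\mathbb R^{N+1}. \tag{20}$$

**Lemma 7.** *Assume (2), (6) and $\sigma_s(X)=0$. With probability at least $1-\delta/2$, every $E=[e_1,\dots,e_N]$ with $\Psi_je_j=0$ for all $j$ satisfies*

$$\|G+X^\top E+E^\top X\|_1\ge\|G\|_1+\|E\|_{2,1}. \tag{21}$$

*Proof:* Call a pair $(j,v)$ *regular* if (20) holds for $\Psi_j$ and

$$F=[\,\kappa^{-1}\Sigma^{-1}X,\ v/\|v\|\,],$$

where the last column is zero if $v=0$. By (6), a fixed pair fails to be regular with probability at most $p_0=(\delta/N)^{10}$, and $\nu\le(160\sqrt{\kappa^3s})^{-1}$.

Let $\mathcal K$ be a $1/N$-net, in the spectral norm, of the $n\times n$ matrices of norm at most $\kappa n$. It can be chosen with $|\mathcal K|\le(1+2\kappa nN)^{n^2}\le N^{3n^2}$. Consider three events:

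- For every $K_0\in\mathcal K$, fewer than $n^2$ of the pairs $(j,K_0x_j)$ are irregular.
- Every pair $(j,0)$ is regular.
- Every $\Psi_j$ has Frobenius norm at most $2\sqrt n$.

By independence over $j$, the first event fails with probability at most $N^{3n^2}(Np_0)^{n^2}$. The second fails with probability at most $Np_0$. The same bound holds for the third by a chi-square tail estimate. So all three hold with probability at least $1-\delta/2$, and we assume them from now on.

Let $E\ne0$ satisfy the constraints, and put $H=X^\top E+E^\top X$. We claim that

$$\|H\|_1\ge5\sqrt{\kappa s}\,\frac Nn\|E\|_{2,1}. \tag{22}$$

The claim is homogeneous, so take $\|E\|_{2,1}=N$. Column $j$ of $H$ is $H_j=X^\top e_j+E^\top x_j$. Therefore

$$f_j:=\Sigma^{-1}SH_j=e_j+Kx_j,\qquad K:=\frac nN\sum_i\Sigma^{-1}x_ie_i^\top,\qquad\|K\|\le\kappa n.$$

The vector $f_j$ is a combination of the columns of $\kappa^{-1}\Sigma^{-1}X$ whose coefficients have $\ell_1$ norm

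$$\gamma_j=\kappa\frac nN\|H_j\|_1.$$

In particular, $\|f_j\|\le\gamma_j$.

Choose $K_0\in\mathcal K$ within $1/N$ of $K$, and set $v_j=K_0x_j$ and $e_j'=f_j-v_j$. Then

$$\|e_j'-e_j\|\le\frac1N,\qquad \|\Psi_je_j'\|\le\frac{2\sqrt n}N,\qquad \|v_j\|\le\gamma_j+\|e_j'\|.$$

If $(j,v_j)$ is regular, (20) and $\nu\le1/8$ give

$$\frac{2\sqrt n}N\ge\tfrac14\|e_j'\|-\nu(\gamma_j+\|v_j\|)\ge\tfrac18\|e_j'\|-2\nu\gamma_j.$$

Hence $\|e_j\|\le16\nu\gamma_j+17\sqrt n/N$.

For each remaining $j$, use the regularity of $(j,0)$. Since $\|\Psi_jf_j\|=\|\Psi_jKx_j\|\le2\kappa n^{3/2}$,

$$\|e_j\|\le\|f_j\|+\kappa n\le4\nu\gamma_j+9\kappa n^{3/2}.$$

There are fewer than $n^2$ such indices. Summing over all blocks gives

$$N\le16\nu\kappa\frac nN\|H\|_1+17\sqrt n+9\kappa n^{7/2}.$$

By (6), $\kappa\le n/C$ and $N\ge n^5$, so the last two terms total at most $N/2$. The bound on $\nu$ now gives (22).

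Finally, let $\Omega$ be the support of $G$. It is symmetric and has at most $sN/n$ entries per column. By Cauchy–Schwarz and (3), the restriction $H_\Omega$ of $H$ to $\Omega$ satisfies

$$\|H_\Omega\|_1\le2\sum_j\sqrt{sN/n}\,\|X^\top e_j\|\le2\sqrt{\kappa s}\,\frac Nn\|E\|_{2,1}.$$

Since $\|G+H\|_1\ge\|G\|_1+\|H\|_1-2\|H_\Omega\|_1$, (22) implies (21). ■

### E. Putting the pieces together

*Proof of Theorem 1:* Let $t_*$ be the first $t\le T$ with $2^{-t}<20\sqrt\kappa\,\sigma_s(X)$, or $T$ if there is none. The initial errors are at most one. By Proposition 5 and induction, the errors at time $t$ are at most $2^{-t}$ for all $t\le t_*$, except with probability $7TN^2\exp(-q)$. Every $t$ in the first assertion satisfies $t\le t_*$, so that assertion follows.

The validation batch is independent of all iterates. By (7) with $v=e$, each squared validation residual is within a factor $1\pm\eta$ of the corresponding squared error, except with total probability $N(T+1)\exp(-q)$. The selected error is thus at most twice the smallest one, and

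$$\|x_j-\tilde x_j\|\le2\cdot2^{-t_*}\le\max\{2^{1-T},\,40\sqrt\kappa\,\sigma_s(X)\}.$$

The total failure probability is at most $9N^3(\delta/N)^8\le\delta/2$. ■

*Proof of Theorem 2:* The event just constructed and that of Lemma 7 hold together with probability at least $1-\delta$. Put $d_t=\|W^{(t)}-X\|_{2,1}$. Theorem 1 gives $d_0\le N2^{1-T}\le1/8$.

Write $W^{(t)}=X+\Delta$ and $Z=X+E$. The matrix inside the objective (5) equals

$$G+X^\top E+E^\top X+\Delta^\top E+E^\top\Delta-\Delta^\top\Delta.$$

Note that $\|\Delta^\top E\|_1\le\|\Delta\|_{2,1}\|E\|_{2,1}$. At the feasible point $X$, the objective is therefore at most $\|G\|_1+d_t^2$. At $W^{(t+1)}$, Lemma 7 shows that it is at least

$$\|G\|_1+d_{t+1}-2d_td_{t+1}-d_t^2.$$

Consequently,

$$(1-2d_t)\,d_{t+1}\le2d_t^2. \tag{23}$$

For $d_t\le1/8$ this gives $4d_{t+1}\le(4d_t)^2$, and the stated rate follows by induction.

For the running time, let $\epsilon_*\le1/8$. It suffices to find at each step a feasible point whose objective exceeds that of $X$ by at most $\epsilon_*/4$. The objective is convex, with a Lipschitz constant polynomial in $N$, and $X$ lies within distance $1/8$ of $W^{(t)}$. The ellipsoid method on the feasible affine space therefore finds such a point in time polynomial in $N$ and $\log(1/\epsilon_*)$. The right side of (23) increases by $\epsilon_*/4$, which gives $d_{t+1}\le(d_t+\epsilon_*)/3$. Thus $O(\log(1/\epsilon_*))$ steps suffice. ■

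## IV. Consequences and Discussion

Let $X=DA$ with $D\in\mathbb R^{n\times p}$, and let $\beta\ge1$. Call $A$ *$(k,\beta)$-balanced* if every column has at most $k$ nonzeros and every row has at most $\beta kN/p$ nonzeros.

### A. Orthonormal and overcomplete dictionaries

**Corollary 8.** *Let $X=DA$ satisfy (2), with $A$ being $(k,\beta)$-balanced and $N\ge n^5L$. Suppose that each atom is non-orthogonal to at most $\chi$ atoms, itself included. Put $s=\max\{1,\beta\chi k^2n/p\}$. Then, with probability at least $1-\delta$, $X$ is recovered exactly, in the sense of Theorem 2, from $O(\kappa^7sL\log N)$ measurements per block. For an orthonormal basis,*

$$m=O(\kappa^7\beta k^2L\log N).$$

*Proof:* If $\langle x_i,x_j\rangle\ne0$, then block $i$ uses one of at most $k\chi$ atoms determined by block $j$. At most $k\chi\cdot\beta kN/p\le sN/n$ blocks do so. Hence $\sigma_s(X)=0$, and Theorem 2 applies. ■

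The nonzero coefficients may be dependent and arbitrarily small. The basis need not be identifiable either. For example, the blocks may fill $n/k$ mutually orthogonal subspaces of dimension $k$, and then every orthonormal basis adapted to those subspaces sparsifies them.

### B. Invertible dictionaries

Orthogonality of the atoms can be exchanged for weak correlation between the rows of $A$.

**Corollary 9.** *Let $X=DA$ satisfy (2), with $D$ invertible and $A$ being $(k,\beta)$-balanced. Put $\Sigma_A=\frac nNAA^\top$ and $\rho=\|\Sigma_A-I\|$. Suppose that $C\kappa^9\beta k^2L\le b\le n$, $N\ge n^5L$ and $1\le T\le N$. With probability at least $1-\delta$, a whitened version of GRIP using $(6T+3)b$ measurements per block returns estimates with*

$$\max_j\|x_j-\tilde x_j\|\le70\kappa\max\{2^{-T},\ \rho+n^2\sqrt{L/N}\}.$$

*Proof:* Put $s=\beta k^2$. Use two extra batches to form $\hat\Sigma$ at $\hat x_j=0$, and let $\tilde\Sigma$ be its symmetric part. By (8) and (25) in Appendix A, except with probability $\exp(-q)$,

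$$\|\tilde\Sigma-\Sigma\|\le\frac{n^2\sqrt{L/N}}{2\kappa^2}\le\frac1{2\kappa}.$$

Hence $\frac12\Sigma\preceq\tilde\Sigma\preceq\frac32\Sigma$ and $\|\tilde\Sigma^{-1}-\Sigma^{-1}\|\le n^2\sqrt{L/N}$. Set $Q=(2\kappa\tilde\Sigma)^{-1/2}$. Then $\|Q\|\le1$, $\|Q^{-1}\|\le2\kappa$, and $QX$ satisfies (2) with $3\kappa$ in place of $\kappa$.

We have $X^\top\Sigma^{-1}X=A^\top\Sigma_A^{-1}A$, and $A^\top A$ has at most $sN/n$ nonzeros per column. Each column $\alpha_j$ of $A$ satisfies

$$\|A^\top(\Sigma_A^{-1}-I)\alpha_j\|_w=\|(I-\Sigma_A)\Sigma_A^{-1/2}\alpha_j\|\le\rho\|\Sigma^{-1/2}x_j\|\le\rho\sqrt\kappa.$$

The Gram matrix of $QX$ is $X^\top\tilde\Sigma^{-1}X/(2\kappa)$. With (3), it follows that

$$\sigma_s(QX)\le\frac{\rho+n^2\sqrt{L/N}}{2\sqrt\kappa}.$$

Run Steps 1–4 on $QX$, replacing every $\Phi^\top(y-\Phi v)$ by $Q\Phi^\top(y-\Phi Q^{-1}v)$. The noise vectors become $Q(\Phi^\top\Phi-I)Q^{-1}e$. They are independent and centered, and they obey (7) with $2\kappa\eta$ in place of $\eta$. This value satisfies (8) with $3\kappa$ in place of $\kappa$. Lemma 4 and Proposition 5 use no other property of the batches.

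Some iterate therefore has error at most $\max\{2^{-T},20\sqrt{3\kappa}\,\sigma_s(QX)\}$. Multiplying by $Q^{-1}$ costs a factor $2\kappa$, and validating in the original coordinates costs a factor $2$. ■

For example, scale the atoms so that $\Sigma_A$ has unit diagonal. If the columns of $A$ have bounded norm and its entries have independent random signs, the matrix Chernoff bound gives $\rho=O(\sqrt{nL/N})$. The error floor then has order $N^{-1/2}$ up to a logarithm, for any fixed balanced supports and magnitudes.

### C. Optimality and limitations

**Proposition 10.** *Let $s\in[n]$, and let $N\ge2n$ be a multiple of $n$. For every decoder using $m<s$ non-adaptive linear measurements per block, there is an $X$ satisfying (2) with $\kappa=2$ and $\sigma_s(X)=0$ on which exact recovery fails almost surely.*

*Proof:* Take $N/n$ copies of each standard basis vector. Replace one copy of the first by a vector $u$ drawn uniformly from the unit ball of $\mathbb R^s\times\{0\}$. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, and every column of $G$ has at most $sN/n$ nonzeros. Given fewer than $s$ linear measurements of $u$, its conditional distribution almost surely has no atoms. The success probability averaged over $u$ is therefore zero. ■

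This lower bound concerns the class of Gram-sparse signals. For $k$-sparse blocks, Corollary 8 needs on the order of $k^2$ measurements, up to logarithms, while a known basis needs only on the order of $k$.

The theorems have three further limitations. Generic incoherent overcomplete dictionaries have dense Gram matrices and are not covered by the exact result. The blocks of natural images are often badly conditioned. Finally, the constants and the requirement $N\ge n^5L$ are far from the single-image experiments of [5], and we make no claim about JEDI itself.

## V. Conclusion

Polynomially many bounded, well-conditioned signals with a sparse Gram matrix can be recovered exactly and efficiently from independent Gaussian measurements. The recovery needs no random coefficient model, initial dictionary or identifiability. For bounded conditioning, the number of measurements per block is optimal for this class up to logarithms. It remains open whether the conditioning assumption can be removed when a small fraction of the blocks may be lost.

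## Appendix A: Proof of Lemma 4

Since $\|\hat x_j\|\le2$, the bounds (9) follow from (7) and Markov's inequality. They account for $2N^2+N$ events.

For the remaining bounds we use the matrix Rosenthal inequality [23, Theorem A.1]. For independent, symmetrically distributed, self-adjoint $d\times d$ matrices $Y_i$ and $q\ge\max\{2,2\log d\}$, it states that

$$\Big\|\sum_iY_i\Big\|_{L^q}\le\sqrt{\mathrm eq}\,\Big\|\sum_i\mathbb EY_i^2\Big\|^{1/2}+2\mathrm eq\,\Big\|\max_i\|Y_i\|\Big\|_{L^q}.$$

Now let $Z_1,\dots,Z_N$ be independent matrices with at most $n$ rows and $n$ columns. Suppose that $\|Z_i\|_{L^q}\le R$, and put

$$\Gamma=\max\Big\{\Big\|\sum_i\mathbb EZ_iZ_i^\top\Big\|,\ \Big\|\sum_i\mathbb EZ_i^\top Z_i\Big\|\Big\}.$$

Apply the inequality after symmetrization and self-adjoint dilation, and use $N^{1/q}\le2$ and Markov's inequality. Except with probability $\exp(-q)$,

$$\Big\|\frac nN\sum_i(Z_i-\mathbb EZ_i)\Big\|\le C_2\frac nN\big(\sqrt{q\Gamma}+qR\big). \tag{24}$$

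Put $B=2\eta\sqrt n$. By (7) and (8),

$$B\ge2,\qquad \|\xi_i^\ell\|_{L^q}\le\epsilon B/2,\qquad \|z_i^\ell\|_{L^q}\le B.$$

*Proof of (10).* For the first bound, take

$$Z_i=z_i^1(z_i^2)^\top-x_ix_i^\top=\xi_i^1(z_i^2)^\top+x_i(\xi_i^2)^\top.$$

For the second, condition on the second batches and take $Z_i=w_{ij}\xi_i^1$. The first bound in (9) gives $|w_{ij}|\le3$. In both cases the $Z_i$ are centered, and we may take $R=\epsilon B^2$ and $\Gamma\le NR^2$. The right side of (24) is then at most

$$C_3\,\eta^2n^2\sqrt{L/N}\,\epsilon. \tag{25}$$

By (6) and (8), this is at most $\eta\epsilon$.

*Proof of (11).* Condition on the fifth batches. The last bound in (9) gives $\|r_j\|\le\epsilon B$. Take

$$Z_i=\langle z_i^3,r_j\rangle\langle z_i^4,r_j\rangle\,z_i^1(z_i^2)^\top.$$

The four views are independent, so $\frac nN\sum_i\mathbb EZ_i=M_j$. By (7), each scalar factor has $L^q$ norm at most $2\|r_j\|\le2\epsilon B$. Hence we may take $R=4\epsilon^2B^4$. For $\ell=1,2$, (7) also gives

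$$\sum_i\mathbb E\,z_i^\ell(z_i^\ell)^\top\preceq N\Big(\frac\kappa n+\eta^2\Big)I\preceq\frac{\kappa B^2N}{n}I.$$

Thus $\Gamma\le(2\epsilon B)^4\cdot B^2\cdot\kappa B^2N/n$. The right side of (24) is at most

$$C_4\sqrt\kappa\,\eta^4\sqrt{n^5L/N}\,\epsilon^2\le\eta^2\epsilon^2.$$

Taking the symmetric part does not increase the error.

In all, we have used $2N^2+3N+1\le6N^2$ events, each failing with probability at most $\exp(-q)$. ■

## References

[1] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[3] E. J. Candès, Y. C. Eldar, D. Needell and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, no. 1, 2011.

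[4] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[5] M. Aghagolzadeh and H. Radha, "Joint estimation of dictionary and image from compressive samples," *IEEE Trans. Comput. Imaging*, 2017.

[6] M. Aghagolzadeh and H. Radha, "New guarantees for blind compressed sensing," *Allerton Conference*, 2015, arXiv:1508.01842.

[7] D. A. Spielman, H. Wang and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[8] J. Sun, Q. Qu and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785, 2015.

[9] S. Arora, R. Ge and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," *COLT*, 2014.

[10] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855, 2022.

[11] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," *FOCS*, 2018.

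[12] T. V. Nguyen, A. Soni and C. Hegde, "On learning sparsely used dictionaries from incomplete samples," *ICML*, 2018.

[13] E. Hazan and T. Ma, "A non-generative framework and convex relaxations for unsupervised learning," *NIPS*, 2016.

[14] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," *COLT*, 2019.

[15] A. Buades, B. Coll and J.-M. Morel, "A non-local algorithm for image denoising," *CVPR*, 2005.

[16] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, no. 11, 2013.

[17] S. Arora, R. Ge, T. Ma and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," *COLT*, 2015.

[18] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[19] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

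[20] J. V. Burke and M. C. Ferris, "A Gauss–Newton method for convex composite optimization," *Math. Program.*, vol. 71, 1995.

[21] J. C. Duchi and F. Ruan, "Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval," *Inf. Inference*, vol. 8, no. 3, 2019.

[22] G. Raskutti, M. J. Wainwright and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, 2010.

[23] R. Y. Chen, A. Gittens and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, vol. 1, no. 1, 2012.
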